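\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{enumitem}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the Capacity of Distributed Two-Sided Secure Matrix Computation without an Honest Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In two-sided secure matrix multiplication, private matrices $\bm A$ and $\bm B$ are secret-shared among $N$ servers, any $\ell$ of which may collude, and a user recovers $\bm A\bm B$ from the servers' answers alone. For square matrices, the best known upper and lower bounds on the capacity differ by a factor of two once $\ell\geq N/2$. In this paper, we study this regime for large fields, zero error and encoders with independent keys. No linearity is assumed. We show that the capacity for one product of $n\times n$ matrices is exactly
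\[
\Big(1-\frac{\ell}{N}\Big)\frac{n^2}{2n^2-\lfloor n^2/4\rfloor-1}
\]
if $\ell\geq\min\{N/2+4,\,3N/4\}$, and for every $\ell\geq N/2$ if the answers have equal length. This tends to $\frac47(1-\ell/N)$. For all other matrix shapes, we determine the optimal download for equal-length answers up to a relative error that vanishes as the outer dimensions grow, provided that a vanishing fraction of the values of each input may be excluded. The scheme aligns the two inputs along a commutative matrix group. The converse shows that \emph{every} code with a small download contains two large families of matrices that satisfy a commutation relation. For square matrices, we also obtain the smallest recovery threshold with equal-length answers for every rate requirement up to $2/7$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Matrix products are often computed on servers that must not learn the data. \emph{Chang and Tandon} \cite{CT} asked how many desired bits per downloaded bit can be retrieved from $N$ servers if any $\ell$ of them may collude. If only one matrix is private, this \emph{capacity} is $1-\ell/N$. They left the \emph{two-sided} problem open, in which both matrices are private.

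\emph{Kakar, Ebadifar and Sezgin} \cite{KES} proposed aligned secret sharing for the two-sided problem. It has a non-zero rate for up to $\lfloor(N-1)/2\rfloor$ colluding servers, whereas the upper bound $1-\ell/N$ stays positive up to $\ell=N-1$. Much of the later work refines linear codes of this kind \cite{GASP,BDT,FT}, and strong converses are known for linear decoding \cite{FIKW}. These results do not determine the capacity, which is a supremum over \emph{all} codes.

The journal version \cite{KESj} of \cite{KES} stated that the capacity is $(1-2\ell/N)^+$, and hence zero for $\ell\geq N/2$. \emph{Jia and Jafar} \cite{JJ} showed that this converse does not hold and that the matrix dimensions matter. For $\bm A$ of size $m\times n$, $\bm B$ of size $n\times p$ and $\ell\geq N/2$, they obtain the following bounds, also for batches of products \cite[Theorem 2 and Remark 4]{JJ}.
\begin{enumerate}[label=($\roman*$)]
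\item \textbf{Lower bound:} Retrieving $\bm A$ and $\bm B$ separately gives the rate $(1-\frac{\ell}{N})\frac{H(\bm A\bm B)}{mn+np}$.
\item \textbf{Upper bound:} The rate is at most $(1-\frac{\ell}{N})\frac{\min\{m,n,p\}}{n}$.
\end{enumerate}
They attain the upper bound for outer and inner products of vectors, and the two bounds approach each other for very tall or wide matrices. For $n\times n$ matrices with $n\geq2$, the bounds are $\frac12(1-\ell/N)$ and $1-\ell/N$. To our knowledge, neither has been improved in the literature.

In this paper, we show that neither bound is tight for a single product. For $n\times n$ matrices and $\ell\geq\min\{N/2+4,3N/4\}$, an optimal code downloads as much as is needed to retrieve $2n^2-\lfloor n^2/4\rfloor-1$ secret symbols. If the answers have equal length, this holds for all $\ell\geq N/2$ (Theorem~\ref{th:exact}). The saving $\lfloor n^2/4\rfloor+1$ is the largest dimension of a commutative algebra of $n\times n$ matrices, found by \emph{Schur} \cite{Schur,Jacobson}. For arbitrary $(m,n,p)$ and equal-length answers, we determine the saving up to $n-1$ symbols if decoding is required only for generic inputs (Theorem~\ref{th:shapes}). It is the value of a partitioning problem for the \emph{inner} dimension. We also strengthen the batch converse of \cite{JJ} for $\ell\geq N/2$ (Theorem~\ref{th:batch}), and we minimize the recovery threshold over all codes with equal-length answers for low rate requirements (Theorem~\ref{th:threshold}). As in \cite{JJ}, the capacity refers to large fields, and $\bm A$ and $\bm B$ are encoded with independent keys. Our converses do not cover $\ell<N/2$.

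The scheme turns a part of the product into a sum in an abelian group. This idea goes back to distributed source coding \cite{KM,KP}, and \cite{JJ} uses it with the group of non-zero scalars, which is our case $n=1$. The converse compares two executions of a code that produce the same answers. Conditionally independent copies are familiar from \cite{ZY}, and collision arguments from \cite{FKN}. The configuration that we extract from the two executions resembles Thomsen's closure condition in web geometry \cite{BB}.

\textbf{Notations:} Boldface letters denote matrices and vectors. We write $[N]\triangleq\{1,\ldots,N\}$ and $x^+\triangleq\max\{x,0\}$. The field $\F$ has $q$ elements, and entropies are in $q$-ary units. Asymptotic notation refers to $q\to\infty$ with all other parameters fixed.

\section{System Model}
\label{sec:model}

The matrices $\bm A\in\F^{m\times n}$ and $\bm B\in\F^{n\times p}$ are uniformly distributed. Server $i\in[N]$ receives the shares $\tilde{\bm A}_i=f_i(\bm A,K_{\bm A})$ and $\tilde{\bm B}_i=g_i(\bm B,K_{\bm B})$, where $\bm A$, $\bm B$ and the keys $K_{\bm A}$, $K_{\bm B}$ are mutually independent. Its answer $\bm Z_i$ is a function of $(\tilde{\bm A}_i,\tilde{\bm B}_i)$. All functions are arbitrary, and all alphabets are finite but of arbitrary size. For a given $\ell\in[N-1]$, we impose the \emph{security constraint}
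\begin{align}\label{eq:sec}
I(\tilde{\bm A}_{\mathcal L},\tilde{\bm B}_{\mathcal L};\bm A,\bm B)=0,\quad\forall\mathcal L\subseteq[N],\ |\mathcal L|=\ell,
\end{align}
and the \emph{decodability constraint}
\begin{align}\label{eq:dec}
H(\bm A\bm B\,|\,\bm Z_1,\ldots,\bm Z_N)=0.
\end{align}
The \emph{rate} is $H(\bm A\bm B)/\sum_{i}H(\bm Z_i)$. The \emph{capacity} $C$ is the supremum of the limiting rates of sequences of schemes with $q\to\infty$. This is the model of \cite{CT,KES}, with the independence of the keys made explicit as in \cite{JJ}.

We use two variants of this definition.
\begin{enumerate}[label=($\roman*$)]
\item \textbf{Equal-length answers:} Every answer lies in an alphabet of size at most $q^d$, and the rate is $H(\bm A\bm B)/(Nd)$. The capacity is denoted by $C^{=}$. Clearly, $C^=\leq C$.
\item \textbf{Generic inputs:} In place of \eqref{eq:dec}, the decoder has to be correct for all keys and all $(\bm A,\bm B)\in\mathcal A\times\mathcal B$. Here, $\mathcal A$ and $\mathcal B$ are chosen with the scheme, and each contains a fraction $1-o(1)$ of all matrices. Constraint \eqref{eq:sec} is unchanged. The capacities are denoted by $\hat C\geq C$ and $\hat C^=\geq C^=$.
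\end{enumerate}

Throughout, we set
\begin{align*}
k\triangleq N-\ell,\qquad M\triangleq mn+np,\qquad \mu\triangleq\min\{m,p\},\qquad h\triangleq\lfloor n^2/4\rfloor+1.
\end{align*}
By \cite[Lemma 2]{JJ}, $H(\bm A\bm B)$ tends to $\eta$, where $\eta=mp$ if $n\geq\mu$ and $\eta=M-n^2$ otherwise. All results are expressed through the rate
\begin{align}\label{eq:R}
R(\sigma)\triangleq\Big(1-\frac{\ell}{N}\Big)\frac{\eta}{M-\sigma}
\end{align}
that belongs to a \emph{saving} of $\sigma$ symbols. Retrieving both matrices gives $R(0)$.

\section{Secret Sharing Scheme with Group Alignment}
\label{sec:scheme}

The scheme of this section works for every $\ell\in[N-1]$. It uses ramp secret sharing \cite{BM} in the following form.

\begin{lemma}\label{lem:sum}
Let $\Gamma$ be a product of a fixed number of cyclic groups and copies of $(\F,+)$. If the two encoders hold $\gamma,\gamma'\in\Gamma$, then the user can retrieve $\gamma+\gamma'$, securely against $\ell$ colluding servers, from answers in an alphabet of size $O(|\Gamma|^{1/k})$.
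\end{lemma}
\begin{proof}
Consider a field with distinct elements $\xi_1,\ldots,\xi_N$. To share $k$ symbols $x_j$ of this field, send $\sum_{j=1}^{\ell}\kappa_j\xi_i^{j-1}+\sum_{j=1}^{k}x_j\xi_i^{\ell+j-1}$ to server $i$, where the $\kappa_j$ are uniform keys. Any $\ell$ shares are uniform. Each server adds its two shares, and interpolation gives the $k$ sums.

We apply this to each factor of $\Gamma$. An element of $\mathbb Z_r$ is written with $k$ digits in base $\beta=\lceil r^{1/k}\rceil$. The digits are shared over a prime field of size between $\max\{2\beta,N\}$ and twice this number, so that their sums are recovered as integers. Next, let $(\F,+)=\mathbb Z_\pi^{\,ke+e'}$ with $\pi$ prime and $0\leq e'<k$. We treat $e'$ cyclic factors as before. The others form $k$ elements of $\mathbb Z_\pi^e$. If $e\geq1$, this group embeds additively into a field of size between $N$ and $\max\{\pi^e,N^2\}$.
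\end{proof}

Now let $\mathcal G$ be a \emph{commutative} group of invertible $n\times n$ matrices. It acts on $\bm A$ from the right and on $\bm B$ from the left. We fix one representative of each orbit, and the encoders write $\bm A=\bar{\bm A}\bm G_{\bm A}$ and $\bm B=\bm G_{\bm B}\bar{\bm B}$ with $\bm G_{\bm A},\bm G_{\bm B}\in\mathcal G$. Then
\begin{align*}
\bm A\bm B=\bar{\bm A}\,(\bm G_{\bm A}\bm G_{\bm B})\,\bar{\bm B}.
\end{align*}
The user needs the two orbits, but only the product of the two group elements. Thus, $\bm G_{\bm A}$ and $\bm G_{\bm B}$ can be \emph{aligned}. If there are $o_{\bm A}$ and $o_{\bm B}$ orbits, we apply Lemma~\ref{lem:sum} to $\Gamma=\mathbb Z_{o_{\bm A}}\times\mathbb Z_{o_{\bm B}}\times\mathcal G$ with
\begin{align*}
\gamma=(\text{index of }\bar{\bm A},\,0,\,\bm G_{\bm A}),\qquad\gamma'=(0,\,\text{index of }\bar{\bm B},\,\bm G_{\bm B}).
\end{align*}

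To choose $\mathcal G$, we partition the inner dimension as $n=a+b$ and take
\begin{align*}
\bm A=\begin{bmatrix}\bm A_1&\bm A_2\end{bmatrix},\quad
\bm B=\begin{bmatrix}\bm B_1\\ \bm B_2\end{bmatrix},\quad
\mathcal G=\left\{c\begin{bmatrix}\bm I_a&\bm 0\\ \bm X&\bm I_b\end{bmatrix}:c\in\F\setminus\{0\},\ \bm X\in\mathcal X\right\},
\end{align*}
where $\bm A_1$ has $a$ columns, $\bm B_1$ has $a$ rows and $\mathcal X\subseteq\F^{b\times a}$ is a subspace of dimension $\sigma-1$. Then $\mathcal G\cong\mathbb Z_{q-1}\times\F^{\sigma-1}$. The scheme has equal-length answers, and its rate tends to at least $R(\sigma)$ if
\begin{align}\label{eq:orbits}
o_{\bm A}=O(q^{mn-\sigma})\quad\text{and}\quad o_{\bm B}=O(q^{np-\sigma}).
\end{align}
An element of $\mathcal G$ with $c\neq1$ fixes only the zero matrix. An element with $c=1$ fixes $\bm A$ exactly if $\bm A_2\bm X=\bm 0$, and $\bm B$ exactly if $\bm X\bm B_1=\bm 0$.

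\emph{All inputs.} Take $a=\lfloor n/2\rfloor$ and let $\sigma$ equal
\begin{align}\label{eq:sigma0}
\sigma_0\triangleq h-\big\lfloor\big((n-\mu)^+\big)^2/4\big\rfloor.
\end{align}
Since $\lfloor j^2/4\rfloor-\lfloor(j-1)^2/4\rfloor=\lfloor j/2\rfloor$, we have $\sigma_0\leq\mu\lfloor n/2\rfloor+1\leq\mu n$. Burnside's lemma gives
\begin{align*}
o_{\bm A}\leq1+\frac{q^{mn}}{|\mathcal G|}\sum_{\bm X\in\mathcal X}q^{-\mu\rank\bm X},
\end{align*}
and likewise for $o_{\bm B}$ with $q^{np}$ in place of $q^{mn}$. There are $O(q^{r(n-r)})$ matrices of rank $r$ in $\F^{b\times a}$. A uniformly random subspace $\mathcal X$ contains a given non-zero matrix with probability at most $q^{\sigma_0-h}$. As $r(n-\mu-r)\leq h-\sigma_0$ for all $r\geq1$, the sum has expectation $O(1)$. Hence some $\mathcal X$ satisfies \eqref{eq:orbits}, and
\begin{align}\label{eq:ach0}
C^=\geq R(\sigma_0).
\end{align}

\emph{Generic inputs.} Here, the best partition solves
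\begin{align}\label{eq:opt}
\sigma^\star\triangleq1+\max_{a+b=n}\ \min\{ab,\ ma,\ pb\},
\end{align}
where $a$ and $b$ are non-negative integers. Fix $\bm A_2$ and $\bm B_1$ of full rank. The kernels of $\bm X\mapsto\bm A_2\bm X$ and $\bm X\mapsto\bm X\bm B_1$ have codimensions $a\min\{m,b\}$ and $b\min\{p,a\}$. Both are at least $\sigma^\star-1$, so some $\mathcal X$ of this dimension meets both kernels trivially. For this $\mathcal X$, a maximal minor of each of the two maps is a non-zero polynomial of bounded degree in the entries of $\bm A_2$ or $\bm B_1$. By the Schwartz--Zippel lemma, all but a fraction $O(1/q)$ of the matrices $\bm A$ and $\bm B$ have a trivial stabilizer. We let them form $\mathcal A$ and $\mathcal B$ and index only their orbits. On any other input, the encoder shares the neutral element of $\Gamma$. Then \eqref{eq:orbits} holds, and
\begin{align}\label{eq:ach1}
\hat C^=\geq R(\sigma^\star).
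\end{align}
If $n\leq\mu$, then $\sigma_0=\sigma^\star=h$.

\section{Solution of the Rate Maximization Problem and Discussion}
\label{sec:results}

\begin{theorem}\label{th:exact}
Let $N/2\leq\ell<N$ and $n\leq\min\{m,p\}$. Then $C^==R(h)$ and
\begin{align}\label{eq:th1}
R(h)\leq C\leq R\Big(\max\Big\{h,\ \frac{(N-\ell)n^2+\ell}{N}\Big\}\Big).
\end{align}
Moreover,
\begin{align*}
C=R(h)=\Big(1-\frac{\ell}{N}\Big)\frac{mn+np-n^2}{mn+np-\lfloor n^2/4\rfloor-1}
\end{align*}
if $\ell\geq3N/4$, or if $m=n=p$ and $\ell\geq N/2+4$. The same statements hold for $\hat C^=$ and $\hat C$.
\end{theorem}
\begin{proof}
The lower bounds are \eqref{eq:ach0}. For the upper bounds, we construct two commuting spaces of matrices from an arbitrary code. Their dimensions are at least the savings of two disjoint groups of $N-\ell$ servers. The details are in Appendices~\ref{app:lemmas} and~\ref{app:proofs}.
\end{proof}

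\begin{theorem}\label{th:shapes}
Let $N/2\leq\ell<N$, let $m,n,p$ be arbitrary, and let $\sigma^\star$ be given by \eqref{eq:opt}. Then
\begin{align}\label{eq:th2}
R(\sigma^\star)\leq\hat C^=\leq R(\sigma^\star+n-1).
\end{align}
For answers of arbitrary lengths, $\hat C\leq R(\sigma^\star+n-1)$ if $n\geq m+p$, and $\hat C\leq\frac{N}{N-1}R(\sigma^\star+n-1)$ for all shapes if $\ell>N/2$.
\end{theorem}
\begin{proof}
The lower bound is \eqref{eq:ach1}. The upper bounds are derived in Appendix~\ref{app:proofs}.
\end{proof}

One part of the converse carries over to the batch model of \cite{JJ}. There, each encoder jointly encodes $T$ independent uniform matrices, and the user recovers the $T$ products $\bm A^{(t)}\bm B^{(t)}$.

\begin{theorem}\label{th:batch}
Let $N/2\leq\ell<N$. For every field and every batch size $T$, every scheme satisfying \eqref{eq:sec} and \eqref{eq:dec} has
\begin{align*}
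\frac1T\sum_{i=1}^NH(\bm Z_i)\geq\frac{N}{N-\ell}\Big(mn+np-\frac{n(mp+\mu)}{m+p}\Big).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:proofs}.
\end{proof}

\begin{remark}[Optimal partition]
Let $m\leq p$. Then
\begin{align*}
\sigma^\star-1=\begin{cases}\lfloor n^2/4\rfloor&\text{if } n\leq2m,\\ m(n-m)&\text{if } 2m\leq n\leq m+p,\end{cases}
\end{align*}
which is attained at $a=\lfloor n/2\rfloor$ and $a=n-m$, respectively. If $n\geq m+p$, the choice $a=\lfloor np/(m+p)\rfloor$ has $b\geq m$ and $pb\geq ma$. It shows that
\begin{align}\label{eq:long}
\frac{mnp}{m+p}-m\leq\sigma^\star-1\leq\frac{mnp}{m+p}.
\end{align}
\end{remark}

\begin{remark}[Multiplicative gap]
Since $\sigma^\star\leq\mu n$, we have $M-\sigma^\star\geq n\max\{m,p\}$. Thus, the ratio of the two sides of \eqref{eq:th2} is at least $1-1/\max\{m,p\}$. Table~\ref{tab} compares the resulting values with the earlier bounds.
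\end{remark}

\begin{table}[h]
\centering
\caption{Leading term of the capacity, divided by $1-\ell/N$, for one product of large matrices, equal-length answers and $\ell\geq N/2$. Achievability in the last two rows is for generic inputs.}
\label{tab}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|ccc}
Shape&Lower bound \cite{JJ}&This paper&Upper bound \cite{JJ}\\ \hline
$m=n=p$&$1/2$&$4/7$&$1$\\
$m=p,\ n=2m$&$1/4$&$1/3$&$1/2$\\
$n\geq m+p$&$\frac{mp}{n(m+p)}$&$\frac{mp(m+p)}{n(m^2+mp+p^2)}$&$\frac{\min\{m,p\}}{n}$
\end{tabular}
\end{table}

\begin{remark}[Batch capacity]
Let $m=p\leq n$ and $\ell\geq N/2$. By \eqref{eq:ach0} and Theorem~\ref{th:batch}, the batch capacity, with zero error on all inputs, lies between
\begin{align*}
\Big(1-\frac\ell N\Big)\frac{2m}{3n+m/2}\qquad\text{and}\qquad\Big(1-\frac\ell N\Big)\frac{2m}{3n-n/m}.
\end{align*}
It is therefore asymptotic to $\frac23(1-\ell/N)\frac mn$ when both $m$ and $n/m$ grow. The bounds of \cite{JJ} place this constant between $1/2$ and $1$. For batches of large square matrices, a gap between $4/7$ and $2/3$ remains.
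\end{remark}

\begin{remark}[Honest majority]
The rate $R(h)$ is also achievable for $\ell<N/2$. For square matrices and $\ell\geq0.3N$, it exceeds both $\frac12(1-\ell/N)$ and the rate $1-2\ell/N$ of \cite{KESj,JJ}.
\end{remark}

\begin{remark}[Unequal answers]
Some condition is needed for $C=R(h)$. Let $N=2$, $\ell=1$ and $m,p\geq2n$, and replace $\mathcal G$ by the group of all invertible matrices. The orbits correspond to column and row spaces, and there are $O(q^{mn-n^2})$ and $O(q^{np-n^2})$ of them. We send their indices by Lemma~\ref{lem:sum}. As in \cite{Kilian}, server~1 receives uniform invertible masks $\bm K_{\bm A},\bm K_{\bm B}$, and server~2 receives $\bm K_{\bm A}\bm G_{\bm A}$ and $\bm G_{\bm B}\bm K_{\bm B}$. Server~2 returns the product of its two matrices. Server~1 returns its pair up to the scaling $(c\bm K_{\bm A},c^{-1}\bm K_{\bm B})$. The download tends to $2M-n^2-1$, which meets the upper bound in \eqref{eq:th1}.
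\end{remark}

\begin{remark}[Independent keys]
With common keys, the problem degenerates. Following \cite{Beaver}, give $\bm A+\bm K_1$ and $\bm B+\bm K_2$ to all servers, and let the encoders ramp-share $(\bm A+\bm K_1)\bm K_2$ and $\bm K_1\bm B$. The servers then form ramp shares of
$\bm A\bm B=(\bm A+\bm K_1)(\bm B+\bm K_2)-(\bm A+\bm K_1)\bm K_2-\bm K_1\bm B$.
If $n\geq\mu$ and $k$ divides $mp$, the rate tends to $1-\ell/N$. Joint encoding achieves the same rate in \cite{Notes}.
\end{remark}

\begin{remark}[Computational complexity]
The capacity measures communication only. In Section~\ref{sec:scheme}, the servers merely add, and the user still multiplies matrices of full size. The scheme is meant for a user who does not hold the inputs, as in \cite{JJ}. It does not speed up the multiplication.
\end{remark}

\section{Solution of the Recovery Threshold Problem for Low Rates}
\label{sec:threshold}

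A scheme has \emph{recovery threshold} $Q$ if the answers of any $Q$ servers determine $\bm A\bm B$. For equal-length answers of $d$ symbols, its rate is $H(\bm A\bm B)/(Qd)$. In \cite{KES}, $Q$ is minimized over the partitions of one scheme, subject to a rate requirement $R_{\text{th}}$. For small $R_{\text{th}}$, we can minimize over all schemes with equal-length answers.

\begin{theorem}\label{th:threshold}
Let $n\leq\min\{m,p\}$, $\rho\triangleq\eta/(M-h)$ and $0<R_{\text{th}}\leq\rho/2$. The smallest recovery threshold of a sequence of schemes with equal-length answers and limiting rate at least $R_{\text{th}}$ is
\begin{align*}
\breve Q=\Big\lceil\frac{\ell}{1-R_{\text{th}}/\rho}\Big\rceil,
\end{align*}
provided that $N\geq\breve Q$. Otherwise, no such sequence exists. For square matrices, $\rho>4/7$, so that every $R_{\text{th}}\leq2/7$ is covered.
\end{theorem}
\begin{proof}
In Lemma~\ref{lem:sum}, we may pack $Q-\ell$ symbols in place of $k$. Then any $Q$ answers suffice, and the rate tends to $(1-\ell/Q)\rho$. This is at least $R_{\text{th}}$ exactly if $Q\geq\breve Q$. Conversely, $\breve Q\leq2\ell$, and \eqref{eq:sec} rules out $Q\leq\ell$. If $\ell<Q<\breve Q$, we keep only $Q$ servers. By Theorem~\ref{th:exact}, the limiting rate is at most $(1-\ell/Q)\rho<R_{\text{th}}$.
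\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

We considered two-sided secure matrix multiplication with independent keys when at least half of the servers may collude. For one product of square matrices over a large field, alignment along a largest commutative group is optimal among all codes if $\ell\geq\min\{N/2+4,3N/4\}$ or if the answers have equal length. For other shapes, generic inputs and equal-length answers, the same idea is optimal up to a lower-order term. Three questions remain open: the capacity for $\ell<N/2$, the batch capacity for square matrices, and whether a small decoding error that depends on the keys can increase the rate.

\appendices
\section{Commutation Relations in Arbitrary Codes}
\label{app:lemmas}

Fix a scheme with $k\leq\ell$ whose decoder is correct on $\mathcal A\times\mathcal B$. We delete all rank-deficient matrices from $\mathcal A$ and $\mathcal B$. For large $q$, each set still contains at least half of all matrices, and therefore spans the matrix space. From now on, $\bm A$ and $\bm B$ are independent and uniform on $\mathcal A$ and $\mathcal B$. By \eqref{eq:sec}, the shares of any $\ell$ servers have the same distribution for all inputs. Hence this change affects neither \eqref{eq:sec} nor $H(\bm Z_i)$.

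A \emph{sharing} $\sa$ is a value of $(\bm A,\tilde{\bm A}_1,\ldots,\tilde{\bm A}_N)$ that has positive probability, and likewise for $\sbb$. Two sharings \emph{agree} on a set of servers if they give these servers the same shares. By independence, every pair $(\sa,\sbb)$ is a possible execution. We write $z(\sa,\sbb)$ for its $N$ answers. The letters $\cP$ and $\cP'$ always denote sets of $k$ servers.

\begin{lemma}\label{lem:inj}
If $\sbb_1$ and $\sbb_2$ agree outside $\cP$ and $z(\sa,\sbb_1)=z(\sa,\sbb_2)$ for some $\sa$, then they are sharings of the same matrix. The same holds with the two inputs exchanged.
\end{lemma}
\begin{proof}
Let $\bm Y_1$ and $\bm Y_2$ be the two matrices. Since $|\cP|\leq\ell$, every $\bm X\in\mathcal A$ has a sharing $\hat\sa$ that agrees with $\sa$ on $\cP$. Then $z(\hat\sa,\sbb_1)=z(\hat\sa,\sbb_2)$, both on $\cP$ and outside $\cP$. Thus, $\bm X\bm Y_1=\bm X\bm Y_2$ for a spanning set of matrices $\bm X$.
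\end{proof}

Next, we draw an execution $(\sa,\sbb)$ with matrices $(\bm A,\bm B)$ and answers $\bm Z$. Given $\bm Z$, we draw a conditionally independent copy $(\sa',\sbb')$ with matrices $(\bm A',\bm B')$ and the same answers.

\begin{definition}\label{def:S}
The set $\cS_\cP$ consists of all pairs $(\bm X,\bm Y)$ such that
\begin{align*}
z(\hat\sa,\sbb)=z(\sa',\hat\sbb')
\end{align*}
for some sharing $\hat\sa$ of $\bm X$ that agrees with $\sa$ outside $\cP$ and some sharing $\hat\sbb'$ of $\bm Y$ that agrees with $\sbb'$ outside $\cP$. The set $\cS'_\cP$ is defined in the same way, with the two executions exchanged.
\end{definition}

In words, $\cS_\cP$ records the changes of the left input in one execution that look like changes of the right input in the other. Note that $(\bm A,\bm B')\in\cS_\cP$ and $(\bm A',\bm B)\in\cS'_\cP$. We denote the projections of a pair onto its two components by $\pi_1$ and $\pi_2$.

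\begin{lemma}\label{lem:large}
Let $J$ be any of the four numbers $|\pi_1\cS_\cP|$, $|\pi_2\cS_\cP|$, $|\pi_1\cS'_\cP|$ and $|\pi_2\cS'_\cP|$. With $P(\cdot)$ denoting probability mass functions,
\begin{align}\label{eq:large}
\mathbb E\left[\frac{|\mathcal A|\,|\mathcal B|\,P(\bm Z_\cP\,|\,\bm Z_{\cP^c})}{J}\right]\leq1.
\end{align}
\end{lemma}
\begin{proof}
By symmetry, it suffices to take $J=|\pi_1\cS_\cP|$. Let $U$ consist of $\sbb$ and the shares of $\sa$ outside $\cP$. Let $V$ consist of $\sa'$ and the shares of $\sbb'$ outside $\cP$. Each of $U$ and $V$ determines $\bm Z_{\cP^c}$, and together they determine $\cS_\cP$. Since $|\cP^c|=\ell$, the matrix $\bm A$ is uniform given $U$, and $\bm B'$ is uniform given $V$.

Write $y$ and $w$ for values of $\bm Z_\cP$ and $\bm Z_{\cP^c}$. By Lemma~\ref{lem:inj}, $V$ and $\bm Z_\cP$ determine $\bm B'$. Therefore, $P(y|v)\leq1/|\mathcal B|$. By conditional independence and Bayes' rule, $(U,\bm A,\bm Z_\cP,V)$ takes the value $(u,\bm X,y,v)$ with probability
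\begin{align*}
P(u)\,P(\bm X,y|u)\,\frac{P(v|w)\,P(y|v)}{P(y|w)},\qquad w=w(u).
\end{align*}
This is non-zero only if $\bm X\in\pi_1\cS_\cP$. Summing over the possible pairs $(u,v)$, we bound the left side of \eqref{eq:large} by
\begin{align*}
\sum_{u,v}P(u)P(v|w)\,\frac{|\mathcal A|}{|\pi_1\cS_\cP|}\sum_{\bm X\in\pi_1\cS_\cP}P(\bm X|u)=\sum_{u,v}P(u)P(v|w)\leq1.
\end{align*}
\end{proof}

\begin{lemma}\label{lem:comm}
If $\cP$ and $\cP'$ are disjoint, then all $(\bm X_1,\bm Y_1)\in\cS_\cP$ and $(\bm X_2,\bm Y_2)\in\cS'_{\cP'}$ satisfy
\begin{align}\label{eq:comm}
\bm X_1\bm Y_2=\bm X_2\bm Y_1.
\end{align}
\end{lemma}
\begin{proof}
Let $\hat\sa,\hat\sbb'$ be the sharings of $\bm X_1,\bm Y_1$ from Definition~\ref{def:S}. Let $\hat\sa',\hat\sbb$ be those of $\bm X_2,\bm Y_2$, which agree with $\sa',\sbb$ outside $\cP'$. We compare the answers of the executions $(\hat\sa,\hat\sbb)$ and $(\hat\sa',\hat\sbb')$. Each server sees only its own shares. Hence these answers are those of
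\begin{align*}
&z(\hat\sa,\sbb)\ \text{ and }\ z(\sa',\hat\sbb')&&\text{on }\cP,\\
&z(\sa,\hat\sbb)\ \text{ and }\ z(\hat\sa',\sbb')&&\text{on }\cP',\\
&z(\sa,\sbb)\ \text{ and }\ z(\sa',\sbb')&&\text{elsewhere}.
\end{align*}
The two entries of each line are equal. Thus, the decoder returns the same product for both executions.
\end{proof}

Relation \eqref{eq:comm} is bilinear in the two pairs, so it extends to the linear spans $\cK_1$ of $\cS_\cP$ and $\cK_2$ of $\cS'_{\cP'}$. It also survives the extension of scalars to the algebraic closure of $\F$, over which we work in the next two lemmas. We define
\begin{align*}
\kappa_i\triangleq\min\{\dim\pi_1\cK_i,\ \dim\pi_2\cK_i\},\qquad i=1,2.
\end{align*}

\begin{lemma}\label{lem:dim}
Let $\cK_1$ and $\cK_2$ be spaces of pairs that satisfy \eqref{eq:comm}. Then
\begin{align}\label{eq:lin}
\sum_{i=1}^2\Big(\frac{\dim\pi_1\cK_i}{m}+\frac{\dim\pi_2\cK_i}{p}\Big)\leq2n\Big(1+\frac{\mu}{mp}\Big).
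\end{align}
If, in addition, they contain pairs $(\bm A,\bm B')\in\cK_1$ and $(\bm A',\bm B)\in\cK_2$ of full-rank matrices, then
\begin{enumerate}[label=($\roman*$)]
\item $\min\{\kappa_1,\kappa_2\}\leq\sigma^\star+n-1$;
\item for $n\leq\mu$, there are spaces $\cV_1,\cV_2$ of $n\times n$ matrices with $\bm I\in\cV_i$ and $\dim\cV_i=\kappa_i$ such that every element of $\cV_1$ commutes with every element of $\cV_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $(\bm X,\bm Y)\mapsto(\bm Y^{\mathsf T},\bm X^{\mathsf T})$ preserves \eqref{eq:comm}, so we may assume $m\leq p$. Choose a non-zero row vector $\bm\lambda$ for which the map $(\bm X,\bm Y)\mapsto\bm\lambda\bm X$ has the largest possible rank both on $\cK_1$ and on $\cK_2$. A generic $\bm\lambda$ does so. Let $\mathcal R_i$ be the image of this map on $\cK_i$, let $a_i=\dim\mathcal R_i$, and let $\cK_i^0$ be the kernel. We claim that
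\begin{align}\label{eq:kernel}
(\bm X,\bm Y)\in\cK_1^0\quad\Longrightarrow\quad\text{all rows of $\bm X$ lie in $\mathcal R_1$, and }\mathcal R_2\bm Y=\bm 0,
\end{align}
and likewise with the indices exchanged. The second part holds because $\bm\lambda\bm X_2\bm Y=\bm\lambda\bm X\bm Y_2=\bm 0$. For the first part, suppose that $\bm\lambda'\bm X\notin\mathcal R_1$. Choose $\bm X^{(j)}\in\pi_1\cK_1$ such that the $\bm\lambda\bm X^{(j)}$ form a basis of $\mathcal R_1$. The vectors $\bm\lambda'\bm X$ and $(\bm\lambda+t\bm\lambda')\bm X^{(j)}$ are independent for $t=0$, and hence for some $t\neq0$. As $(\bm\lambda+t\bm\lambda')\bm X=t\bm\lambda'\bm X$, this contradicts the choice of $\bm\lambda$.

From \eqref{eq:kernel} and $\bm\lambda\bm X=\bm 0$, we get
\begin{align*}
\dim\pi_1\cK_1\leq a_1+(m-1)a_1,\qquad\dim\pi_2\cK_1\leq a_1+p(n-a_2).
\end{align*}
With the corresponding bounds for $\cK_2$, the left side of \eqref{eq:lin} is at most $2n+(a_1+a_2)/p$. This proves \eqref{eq:lin}.

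$(i)$ By symmetry, assume $a_1\leq a_2$, and put $a=a_1$ and $b=n-a$. The space $\mathcal T$ of column vectors annihilated by $\mathcal R_2$ has dimension at most $b$. Let
\begin{align*}
u=\dim\mathcal R_1\bm B,\quad x=a-u,\quad v=\dim\bm A'\mathcal T,\quad y=\dim\mathcal T-v.
\end{align*}
Then $u\leq p$, $v\leq m$ and $v+y\leq b$. Since $\bm B$ has full rank, $x\leq(n-p)^+$. For $(\bm X,\bm Y)\in\cK_1^0$, relation \eqref{eq:comm} gives $\bm X\bm B=\bm A'\bm Y$. By \eqref{eq:kernel}, this matrix has its rows in $\mathcal R_1\bm B$ and its columns in $\bm A'\mathcal T$, so it lies in a space of dimension $uv$. It determines $\bm X$ up to $mx$ dimensions and $\bm Y$ up to $py$ dimensions. Therefore,
\begin{align*}
\kappa_1\leq a+uv+w,\qquad w\triangleq\min\{mx,py\}.
\end{align*}
We have $uv+w\leq m(u+x)=ma$ and $uv+w\leq p(v+y)\leq pb$. We also have $uv+w\leq ab$. This is clear if $x=0$. Otherwise, $b=n-x-u\geq p-u$, and thus
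\begin{align*}
ab=ub+xb\geq uv+uy+x(p-u)\geq uv+w\Big(\frac up+\frac{p-u}{m}\Big)\geq uv+w.
\end{align*}
By \eqref{eq:opt}, $\kappa_1\leq n+\sigma^\star-1$.

$(ii)$ All four given matrices have rank $n$, and $\bm A\bm B=\bm A'\bm B'$ by \eqref{eq:comm}. Hence $\bm A'=\bm A\bm G$ and $\bm B'=\bm G^{-1}\bm B$ for an invertible $\bm G$. The relations $\bm X_1\bm B=\bm A'\bm Y_1$ and $\bm A\bm Y_2=\bm X_2\bm B'$ now force
\begin{align*}
(\bm X_1,\bm Y_1)=(\bm A\bm V_1,\ \bm G^{-1}\bm V_1\bm B),\qquad(\bm X_2,\bm Y_2)=(\bm A\bm V_2\bm G,\ \bm V_2\bm B)
\end{align*}
for unique $n\times n$ matrices $\bm V_1$ and $\bm V_2$. These form spaces of dimensions $\kappa_1$ and $\kappa_2$ that contain $\bm I$. Relation \eqref{eq:comm} becomes $\bm A\bm V_1\bm V_2\bm B=\bm A\bm V_2\bm V_1\bm B$, that is, $\bm V_1\bm V_2=\bm V_2\bm V_1$.
\end{proof}

The spaces $\cV_1$ and $\cV_2$ need not be commutative themselves. We therefore prove a version of Schur's theorem for two spaces.

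\begin{lemma}\label{lem:schur}
Let $\cV_1,\cV_2$ be as in Lemma~\ref{lem:dim}$(ii)$, with $\kappa_1,\kappa_2\geq2$. Then there are $a_1,a_2\in[n-1]$ such that $\kappa_1\leq1+a_1(n-a_2)$ and $\kappa_2\leq1+a_2(n-a_1)$.
\end{lemma}
\begin{proof}
The pairs of spaces with these properties and dimensions form a non-empty closed subset of a product of two Grassmannians. The invertible upper triangular matrices act on it by conjugation. By Borel's theorem \cite[Theorem 10.4]{Borel}, a connected solvable algebraic group acting on a non-empty complete variety has a fixed point. Thus, we may assume that both spaces are invariant.

Let $\bm e_i$ and $\bm E_{ij}$ denote the unit vectors and matrix units. Invariance under diagonal matrices implies that each space is spanned by diagonal matrices and off-diagonal matrix units. Invariance under all $\bm I+t\bm E_{ij}$ with $i<j$ implies that it is closed under $\bm V\mapsto\bm E_{ij}\bm V-\bm V\bm E_{ij}$ and under $\bm V\mapsto\bm E_{ij}\bm V\bm E_{ij}$. Starting from a non-scalar diagonal matrix or from an off-diagonal matrix unit, these operations produce some $\bm E_{ij}$ with $i<j$, and then $\bm E_{1n}$. Hence both spaces contain $\bm E_{1n}$.

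Every $\bm V\in\cV_i$ therefore commutes with $\bm E_{1n}$. This means that $\bm V\bm e_1=c\bm e_1$ and $\bm e_n^{\mathsf T}\bm V=c\bm e_n^{\mathsf T}$ for a scalar $c$. The elements with $c=0$ form an invariant subspace $\cV_i^0$ of dimension $\kappa_i-1$.

Let $\bm V\in\cV_1^0$ and $\bm W\in\cV_2^0$. We show that $\bm V\bm W=\bm 0$. For $j\geq2$, we have $\bm V\bm E_{1j}=\bm 0$, so that $\bm E_{1j}\bm V\in\cV_1$. Hence $\bm E_{1j}\bm V\bm W=\bm W\bm E_{1j}\bm V=\bm 0$. In the same way, $\bm W\bm V\bm E_{jn}=\bm V\bm E_{jn}\bm W=\bm 0$ for $j\leq n-1$. Thus, $\bm V\bm W=\bm W\bm V$ is a multiple of $\bm E_{1n}$. By linearity, we may assume that each of $\bm V$ and $\bm W$ is diagonal or an off-diagonal matrix unit. If one of them is diagonal, its first row is zero, and the multiple vanishes. Otherwise, a non-zero multiple requires $\bm V=\bm E_{1j}$ and $\bm W=\bm E_{jn}$, which do not commute.

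Let $a_i$ be the dimension of the span of all columns of the matrices in $\cV_i^0$. The matrices in $\cV_1^0$ map into a fixed space of dimension $a_1$ and vanish on a fixed space of dimension $a_2$. Hence $1\leq\kappa_1-1\leq a_1(n-a_2)$, and symmetrically for $\kappa_2$.
\end{proof}

\begin{lemma}\label{lem:num}
In the situation of Lemma~\ref{lem:dim}$(ii)$, let $s\geq s'$ be real numbers with $s\leq\kappa_1$ and $s'\leq\kappa_2$. Then
\begin{enumerate}[label=($\roman*$)]
\item $s'\leq h$;
\item if $s>h$, then $s+s'\leq n^2+1$ and $s+3s'\leq n^2+3$;
\item $s+s'-2h\leq(s-s')^2/n^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
All three claims are trivial if $s\leq h$, which includes $n=1$. Let $s>h$. If $\kappa_1,\kappa_2\geq2$, Lemma~\ref{lem:schur} with $j=|a_1-a_2|$ gives
\begin{align}\label{eq:j}
s\leq1+(n+j)^2/4,\qquad s'\leq1+(n-j)^2/4.
\end{align}
Here $1\leq j\leq n-2$, since $j=0$ would imply $s\leq h$. It follows that $s+s'\leq2+(n^2+j^2)/2\leq n^2+1$ and $s+3s'\leq4+n^2-j(n-j)\leq n^2+3$. If $\min\{\kappa_1,\kappa_2\}=1$, then $s\leq n^2$ and $s'\leq1$. This again gives $(ii)$, and also \eqref{eq:j} with $j=n$. Claim $(i)$ follows from \eqref{eq:j}.

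For $(iii)$, write $s-s'=xn$, and let $\epsilon\in\{0,1\}$ be the parity of $n$. Then $2h=2+(n^2-\epsilon)/2$, and \eqref{eq:j} yields
\begin{align*}
s+s'-2h\leq\frac{j^2+\epsilon}{2}-(j-x)^+\,n.
\end{align*}
If $x\geq j$, the right side is at most $x^2$. If $x<j$, we need to check that
\begin{align*}
\frac{j^2-x^2}{2}+\frac{\epsilon-x^2}{2}\leq(j-x)\,n.
\end{align*}
This is clear if $\epsilon\leq x^2$. Otherwise, $x<1$ and $n\geq3$, and the left side is at most $(j-x)(j+3)/2\leq(j-x)n$.
\end{proof}

\section{Derivation of the Upper Bounds}
\label{app:proofs}

For each $i$, let $P_i$ be a distribution on the answers of server $i$. We take the distribution of $\bm Z_i$ when bounding $\hat C$, and the uniform distribution on the answer alphabet when bounding $\hat C^=$. In both cases,
\begin{align}\label{eq:ref}
\mathbb E\left[\frac{\prod_{i\in\cP}P_i(\bm Z_i)}{P(\bm Z_\cP\,|\,\bm Z_{\cP^c})}\right]\leq1.
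\end{align}
By Markov's inequality and a union bound, with probability $1-o(1)$ all ratios in \eqref{eq:large} and \eqref{eq:ref} are at most $\ln q$, simultaneously for all $\cP$. Fix such an outcome, and define
\begin{align*}
d_i\triangleq-\log_qP_i(\bm Z_i)+\log_q(4\ln^2q),\qquad d_\cP\triangleq\sum_{i\in\cP}d_i,\qquad D\triangleq\sum_{i=1}^Nd_i.
\end{align*}
Since $|\mathcal A||\mathcal B|\geq q^M/4$, each number $J$ in Lemma~\ref{lem:large} is at least $q^{M-d_\cP}$. Thus, for \emph{all} disjoint $\cP$ and $\cP'$,
\begin{align}\label{eq:key}
\kappa_1\geq M-d_\cP,\qquad\kappa_2\geq M-d_{\cP'}.
\end{align}
Such sets exist because $2k\leq N$.

\emph{Equal-length answers.} Here $d_i\leq d+o(1)$, so $kd\geq M-\min\{\kappa_1,\kappa_2\}-o(1)$. Lemma~\ref{lem:dim}$(i)$ gives $\hat C^=\leq R(\sigma^\star+n-1)$. For $n\leq\mu$, Lemma~\ref{lem:num}$(i)$ with $s=s'=\min\{\kappa_1,\kappa_2\}$ gives $\hat C^=\leq R(h)$.

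\emph{Arbitrary answers.} As a random variable, $D$ is non-negative and has mean $\sum_iH(\bm Z_i)+o(1)$. To prove $\hat C\leq R(\sigma)$, it is therefore enough to show $D\geq\frac Nk(M-\sigma)$ for each outcome that satisfies \eqref{eq:key}. For this outcome, we number the servers such that $0\leq d_1\leq\cdots\leq d_N$ and take
\begin{align*}
\cP=\{1,3,\ldots,2k-1\},\quad\cP'=\{2,4,\ldots,2k\},\quad s=M-d_\cP,\quad s'=M-d_{\cP'}.
\end{align*}
Then $s\geq s'$ and $kd_{2k}\geq d_{\cP'}$. With $e\triangleq N-2k=2\ell-N$, we obtain
\begin{align}\label{eq:D}
D\geq d_\cP+d_{\cP'}+e\,d_{2k}\geq\frac NkM-\Big(s+\frac\ell k\,s'\Big).
\end{align}

\emph{Proof of Theorem~\ref{th:shapes}.} Let $n\geq m+p$. From \eqref{eq:lin}, \eqref{eq:key} and \eqref{eq:long}, together with $\mu\leq(m+p)/2\leq n/2$, we get
\begin{align*}
\frac{s+s'}{2}\leq\frac{n(mp+\mu)}{m+p}\leq\sigma^\star-1+\mu+\frac n2\leq\sigma^\star+n-1.
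\end{align*}
As $s'\leq s$ and $\ell\geq k$, we have $s+\frac\ell ks'\leq\frac Nk\cdot\frac{s+s'}2$, and the claim follows from \eqref{eq:D}. Next, let $\ell>N/2$, so that $e\geq1$. The servers $3,5,\ldots,2k+1$ contribute at least $d_{\cP'}$ to $D$. Hence $D\geq2d_{\cP'}+(e-1)d_{2k}\geq\frac{N-1}{k}(M-s')$, and $s'\leq\sigma^\star+n-1$ by Lemma~\ref{lem:dim}$(i)$. \qed

\emph{Proof of Theorem~\ref{th:exact}.} Put $\theta=\ell/k\geq1$. If $s\leq h$, then $s+\theta s'\leq(\theta+1)h$. If $s>h$ and $\theta\leq3$, a convex combination of the two bounds in Lemma~\ref{lem:num}$(ii)$ gives $s+\theta s'\leq n^2+\theta$. If $s>h$ and $\theta\geq3$, then
\begin{align*}
s+\theta s'\leq n^2+3+(\theta-3)h\leq(\theta+1)h,
\end{align*}
because $4h\geq n^2+3$. By \eqref{eq:D}, this proves \eqref{eq:th1} and the case $\ell\geq3N/4$.

It remains to treat $m=n=p$ and $e\geq8$. We may assume $k\geq4$, since otherwise $\ell\geq3N/4$. Define
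\begin{align*}
f=s+s'-2h,\qquad\Delta=s-s',\qquad y=kd_{2k}-(M-h).
\end{align*}
Then $y\geq h-s'\geq0$, and hence $f\leq\Delta\leq f+2y$. The first inequality in \eqref{eq:D} reads
\begin{align*}
D\geq\frac Nk(M-h)-f+\frac{ey}{k},
\end{align*}
so it suffices to show $f\leq8y/k$. Because the $d_i$ are sorted and non-negative,
\begin{align*}
\Delta=d_{\cP'}-d_\cP\leq d_{2k}\leq\frac{7n^2/4+y}{k}.
\end{align*}
If $y\geq n^2/4$, then $f\leq\Delta\leq8y/k$. Otherwise, $\Delta\leq2n^2/k$, and Lemma~\ref{lem:num}$(iii)$ gives $f\leq2\Delta/k\leq2(f+2y)/k$. Thus, $f\leq4y/(k-2)\leq8y/k$. \qed

\emph{Proof of Theorem~\ref{th:batch}.} Let $\mathcal A$ and $\mathcal B$ consist of all $T$-tuples of matrices. Lemmas~\ref{lem:inj}--\ref{lem:comm} and their proofs hold for every $q$, with products taken componentwise. Jensen's inequality turns \eqref{eq:large} into
\begin{align}\label{eq:jensen}
\mathbb E[\log_qJ]\geq TM-\sum_{i\in\cP}H(\bm Z_i).
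\end{align}
Each projection of $\cS_\cP$ or $\cS'_{\cP'}$ is contained in the product of the spans of its $T$ components. Inequality \eqref{eq:lin} needs no rank assumption and applies to each component. Hence
\begin{align*}
\frac{\log_q|\pi_1\cS_\cP|+\log_q|\pi_1\cS'_{\cP'}|}{m}+\frac{\log_q|\pi_2\cS_\cP|+\log_q|\pi_2\cS'_{\cP'}|}{p}\leq2Tn\Big(1+\frac\mu{mp}\Big).
\end{align*}
Taking expectations and using \eqref{eq:jensen}, we get
\begin{align*}
\sum_{i\in\cP\cup\cP'}H(\bm Z_i)\geq2T\Big(M-\frac{n(mp+\mu)}{m+p}\Big).
\end{align*}
Choosing the $2k$ servers with the smallest entropies completes the proof. \qed

\end{document}
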